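# Why Stock Popular Products Under Dominant Indexing? A Pairing Proof for Warehouse Assortment Selection with Size-Based Costs

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A warehouse can store at most $K$ products and pays an additional cost for orders that it cannot fill completely. Li, Lin, and Liu (2024) show that a dominant indexing rule, when one exists, ranks the products by popularity. They also show that its first $K$ products are optimal under size-based spillover costs and under increasing size-based order-splitting costs. This paper gives a simpler proof of their theorem. **Methodology:** For two fixed products, we pair the orders that differ only in which of the two they contain. This one pairing yields both the ranking and the optimality claim. It handles the two cost types together and uses no auxiliary result. **Managerial implications:** If a dominant indexing rule exists, any $K$ most popular products are optimal, provided that the cost of an order depends only on its size and its number of missing products, and weakly increases in the latter. Under these conditions, the company can choose its assortment without estimating the cost function.

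*Key words:* warehouse assortment selection, marginal choice probability, dominant indexing rule, exchange argument

## 1. Introduction

Fast delivery requires e-commerce companies to hold stock near their customers, in warehouses too small for the full catalog. The natural response is to store the best sellers. However, an order may contain several products, so the value of storing one product depends on which others are stored. Li et al. (2024) show that the resulting selection problem is NP-hard. They also show that storing the most popular products, which they call the marginal choice indexing (MCI) policy, can perform arbitrarily badly.

Their main result (Theorem 3 of that paper) identifies when the policy is right. If the demand admits a dominant indexing rule, then that rule is an MCI, and the corresponding policy is optimal under two families of size-based costs.

Their proof rests on a separately proved monotonicity proposition and makes three calculations: one for the marginal probabilities and one for each cost family. The longest expands each of two objective values into four triple sums, and then reindexes and subtracts them. The cost calculations are written for assortments one exchange away from the MCI assortment, and the remaining assortments are treated by analogy.

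We keep their strategy of exchanging one product at a time and simplify the proof in three ways.

First, we remove the distinction between the cost families. In both, the cost is determined by the order size and the number of missing products, and it weakly increases in the latter. The proof needs nothing else about the cost.

Second, we pair the orders before summing. An exchange swaps the costs of the two orders in each pair, and the likelier order receives the lower cost. This observation replaces all the expansions. The same pairs also give the ranking by popularity.

Third, the comparison holds at every assortment. Global optimality therefore follows by repeating it, with no further calculation.

The resulting proof takes four short paragraphs and establishes the full theorem, for a wider class of costs. It also shows that ties in popularity can be broken arbitrarily.

Section 2 reviews related work, and Section 3 describes the model. Section 4 states the results and explains the pairing, and Section 5 concludes. The complete proofs are in Section EC.1.

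## 2. Literature Review

### 2.1. Warehouse Assortment Selection

Catalán and Fisher (2012) allocate products to several warehouses to reduce split orders, and Wu et al. (2019) maximize the order fill rate of a single warehouse. The model, the dominance condition, and the theorem considered here are due to Li et al. (2024). Lin et al. (2025) introduce a second-order dominance condition for the multi-warehouse problem. Shen et al. (2025) give an approximation guarantee for the fill rate of the top-$K$ policy in terms of the share of single-item orders. Their guarantee does not require dominance, but it does not give exact optimality under dominance.

The proof of Li et al. (2024) is the only earlier proof of the theorem that we know. Their order-splitting calculation ends in a special case of our identity (EC.2). In contrast, we read that identity directly from the pairing, for all the costs and assortments at once.

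### 2.2. Transposition Arguments

Comparing an object with its image under a transposition is a classical device, and we claim no novelty for it. It underlies the shifting method of Erdős et al. (1961) and the functions decreasing in transposition of Hollander et al. (1977).

The closest result in this literature is that of Berger and Proschan (1984). They consider monotone, permutation-invariant selection rules applied to data whose density is decreasing in transposition. They show that the selected set has a stochastically larger intersection with a better-ranked set than with a worse-ranked set of equal size. Our comparison is of the same kind, with the customer's order as the selected set. To use their theorem, one would have to embed the demand in such a family of densities, condition on the order size, and convert tail probabilities into costs. The direct proof below needs neither their theorem nor these steps.

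## 3. Model Setting

We use the model of Li et al. (2024). The product set is $\mathcal N=\{1,\dots,N\}$, and a customer orders $\mathcal T\subseteq\mathcal N$ with probability $\pi(\mathcal T)$. When the warehouse stores $\mathcal S$, this order has additional fulfillment cost $C(\mathcal T|\mathcal S)$. Given an integer capacity $0\le K\le N$, the company solves

$$
(CP):\quad \min_{\mathcal S\subseteq\mathcal N,\ |\mathcal S|\le K} f(\mathcal S),
\qquad\text{where } f(\mathcal S)=\sum_{\mathcal T\subseteq\mathcal N}\pi(\mathcal T)\,C(\mathcal T|\mathcal S).
$$

The word "increasing" always means weakly increasing. We write $[K]=\{1,\dots,K\}$ and $\mathcal R+i=\mathcal R\cup\{i\}$, and $\mathbb I(\cdot)$ denotes an indicator.

Let $c$ be a nonnegative function on $\{0,\dots,N\}$ with $c(0)=0$. The two cost families are as follows.

- A *type-I size-based* cost is $C(\mathcal T|\mathcal S)=c(|\mathcal T|)\,\mathbb I(\mathcal T\nsubseteq\mathcal S)$. It describes spillover, where the whole order is shipped from elsewhere. Here $c$ need not be monotone.
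- An *increasing type-II size-based* cost is $C(\mathcal T|\mathcal S)=c(|\mathcal T\setminus\mathcal S|)$ with $c$ increasing. It describes order splitting, where only the missing products are shipped from elsewhere.

## 4. The Marginal Choice Indexing Policy

The *marginal choice probability* of product $n$ is $\omega_n=\sum_{\mathcal T\ni n}\pi(\mathcal T)$. An *indexing rule* is a permutation $\mathcal I$ of $\mathcal N$ that gives product $n$ the index $\mathcal I(n)$. It is an *MCI* if $\mathcal I(i)<\mathcal I(j)$ implies $\omega_i\ge\omega_j$. The corresponding *MCI policy* stores $\mathcal S^*=\{n:\mathcal I(n)\le K\}$.

**Definition 1 (Dominant Indexing Rule; Li et al. 2024).** The rule $\mathcal I$ is *dominant with respect to* $\pi$ if $\pi(\mathcal A)\ge\pi(\mathcal B)$ whenever $|\mathcal A|=|\mathcal B|$ and, for every $k$, the $k$th smallest index in $\mathcal A$ is at most the $k$th smallest index in $\mathcal B$.

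### 4.1. Optimality Under Dominant Indexing

Cases (i) and (ii) of the following statement are Theorem 3 of Li et al. (2024).

**Theorem 1.** *Let $\mathcal I$ be dominant with respect to $\pi$. Then $\mathcal I$ is an MCI. Moreover, $\mathcal S^*$ solves (CP) whenever*

$$
C(\mathcal T|\mathcal S)=\phi\big(|\mathcal T|,\,|\mathcal T\setminus\mathcal S|\big)
\quad\text{with $\phi$ increasing in its second argument.}\tag{1}
$$

*This includes (i) every type-I size-based cost and (ii) every increasing type-II size-based cost.*

Table 1 shows the idea of the proof. Suppose that the warehouse replaces a stored product $j$ with an unstored product $i$ of smaller index. Fix the part $\mathcal R$ of an order that lies outside $\{i,j\}$, and let $\ell$ be the number of its products that are not stored.

**Table 1  Number of Missing Products When $i$ Replaces $j$**

| Order | Before the exchange | After the exchange |
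|---|---|---|
| $\mathcal R$ | $\ell$ | $\ell$ |
| $\mathcal R+i$ | $\ell+1$ | $\ell$ |
| $\mathcal R+j$ | $\ell$ | $\ell+1$ |
| $\mathcal R+i+j$ | $\ell+1$ | $\ell+1$ |

Only the two middle orders are affected. Because they have the same size, they simply trade costs. The lower cost moves to $\mathcal R+i$, which by dominance is at least as likely as $\mathcal R+j$.

### 4.2. Ties in Popularity

The same pairing bounds the loss from choosing a different assortment. Let $\Delta$ be the largest value of $\phi(r,\ell+1)-\phi(r,\ell)$ over $0\le\ell<r\le N$. For fill rate maximization, $\phi(r,\ell)=\mathbb I(\ell>0)$ and $\Delta=1$.

**Proposition 1.** *If $\mathcal I$ is dominant with respect to $\pi$ and the cost satisfies (1), then every assortment $\mathcal S$ of size $K$ satisfies*

$$
0\le f(\mathcal S)-f(\mathcal S^*)\le\Delta\Big(\sum_{n\in\mathcal S^*}\omega_n-\sum_{n\in\mathcal S}\omega_n\Big).
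$$

*In particular, under these assumptions every MCI policy is optimal, however it breaks ties.*

Proposition 1 is not used in the proof of Theorem 1. It shows that a company need not identify the dominant rule, as long as one exists.

## 5. Conclusion and Future Research Directions

Under dominant indexing and costs of the form (1), the optimality of popular products comes from a comparison of two orders at a time. Storing a better-ranked product in place of a worse-ranked one moves the lower cost to the likelier order in every pair. A natural next question is whether a similar pairing can simplify the analysis of multi-warehouse systems, where the cost also depends on where the missing products are held.

---

# Electronic Companion

## EC.1. Proofs of Statements

**Proof of Theorem 1.** Costs (i) and (ii) satisfy (1) with $\phi(r,\ell)=c(r)\,\mathbb I(\ell>0)$ and $\phi(r,\ell)=c(\ell)$, respectively. Rename the products so that $\mathcal I$ is the identity and $\mathcal S^*=[K]$.

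Fix $i<j$. The orders containing exactly one of $i$ and $j$ form pairs $\mathcal R+i$, $\mathcal R+j$, one for each $\mathcal R\subseteq\mathcal N\setminus\{i,j\}$. Lowering one member of a set cannot raise its $k$th smallest member for any $k$. Dominance therefore gives $d_{\mathcal R}:=\pi(\mathcal R+i)-\pi(\mathcal R+j)\ge0$. Hence

$$
\omega_i-\omega_j=\sum_{\mathcal R}d_{\mathcal R}\ \ge\ 0,\tag{EC.1}
$$

so $\mathcal I$ is an MCI.

Let $\mathcal S$ contain $j$ but not $i$, and obtain $\mathcal S'$ by replacing $j$ with $i$. An order containing both or neither of $i$ and $j$ keeps its number of missing products, and hence its cost. With $\ell_{\mathcal R}=|\mathcal R\setminus\mathcal S|$, that number falls from $\ell_{\mathcal R}+1$ to $\ell_{\mathcal R}$ for $\mathcal R+i$, and rises from $\ell_{\mathcal R}$ to $\ell_{\mathcal R}+1$ for $\mathcal R+j$. Thus, by (1),

$$
f(\mathcal S)-f(\mathcal S')=\sum_{\mathcal R}d_{\mathcal R}\,\big[\phi(|\mathcal R|+1,\ell_{\mathcal R}+1)-\phi(|\mathcal R|+1,\ell_{\mathcal R})\big]\ \ge\ 0.\tag{EC.2}
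$$

Now take any feasible assortment and add products until it has $K$ of them. By (1), this does not increase $f$. While the assortment differs from $[K]$, it contains some $j>K$ and omits some $i\le K$, and we replace $j$ with $i$. By (EC.2), this does not increase $f$ either. Each replacement adds a member of $[K]$ and removes none, so the process ends at $[K]$. Therefore $[K]$ is optimal. $\square$

**Proof of Proposition 1.** Each bracket in (EC.2) lies in $[0,\Delta]$. By (EC.1), replacing $j$ with $i<j$ therefore lowers $f$ by an amount between $0$ and $\Delta(\omega_i-\omega_j)$. Summing over the replacements that lead from $\mathcal S$ to $\mathcal S^*$ gives both inequalities. If $\mathcal S$ is chosen by any MCI policy, then $\sum_{n\in\mathcal S}\omega_n$ and $\sum_{n\in\mathcal S^*}\omega_n$ both equal the sum of the $K$ largest marginal choice probabilities. Hence $f(\mathcal S)=f(\mathcal S^*)$. $\square$
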